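# Sample Splitting Can Drive Shared-Hypothesis Learning Away from the Optimum

Claude

*Autonomous unpublished manuscript*

## Abstract

Crammer and Mansour learn $T$ tasks, with $N$ examples each, using a pool of $k$ hypotheses from a class of VC dimension $d$. The estimation error of this model is $O(\varepsilon)$, where $\varepsilon=\sqrt{\ln k/N+kd/(TN)}$. Their algorithm, SHAMO, alternates between fitting the pool and assigning tasks to it, and guards against overfitting by giving the two steps disjoint parts of each sample. We determine the worst-case cost of this split for noisy tasks and exact empirical risk minimization. With an even split and an optimal start, the excess error after $I\ge2$ iterations is $\Theta(\min\{1,I\varepsilon\})$, provided that $d,N\gtrsim\ln k$ and $T\gtrsim kN\ln(kN)$. Without the split it is $O(\varepsilon)$ for every $I$. The effect already occurs for two thresholds on a line, where SHAMO can find an optimal pool from its random start and then move steadily away from it. For another class its error grows from nearly $0$ to nearly $1/2$.

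## 1 Introduction

Suppose a service keeps a few classifiers for a large population of users, each of whom has labeled only a few examples. It repeatedly retrains each classifier on the users assigned to it, and then moves each user to the classifier that suits them best. A classifier looks too good on its own training data, so it seems prudent to train on one part of each user's examples and to reassign with the other part.

This is the SHAMO algorithm of Crammer and Mansour [4]. They prove a VC bound for the model and adopt the split on experimental grounds. They leave open whether the algorithm converges, how close it comes to the optimum, and how the sample should be divided.

Without the split, both steps decrease the same training error, so the estimation error is paid once. With the split, the VC bound only shows that each iteration loses $O(\varepsilon)$. One might expect these losses to cancel, since both parts come from the same distribution. We show that they can add up.

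- **The split can reverse the algorithm (Theorem 4).** For $k=2$, any fixed split ratio, large $N$ and $T\gtrsim N\ln N$, we construct tasks on a line and a path of pools of thresholds along which the error increases. The unsplit algorithm descends the path to the optimum. SHAMO climbs it, reaches a constant excess error in $O(\sqrt N)$ iterations, and then cycles forever.
- **The loss is linear in the number of iterations (Theorem 5).** Under the conditions in the abstract, both terms of $\varepsilon$ are multiplied by $I$. This holds for every split that reserves at least $C\ln k$ examples per task for assignment, and the even split is optimal among these up to a constant factor.
- **Nearly all the accuracy can be lost (Theorem 7).** For $k=2$, large $N$ and sufficiently many tasks, SHAMO can move from an optimal solution with error at most $\delta$ to error at least $1/2-\delta$.

The constructions share one mechanism. Sampling noise sends some tasks to a hypothesis that is slightly worse for them. Retraining helps these newcomers at the expense of other tasks. The newcomers then leave, the harmed tasks are displaced, and noise brings in a new group. The benefit is temporary, while the damage accumulates.

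**Related Work**

Deng and Qiao [5] sharpened the VC bound of [4] to $O(kd+T\log k)$ and showed that minimizing the training error is NP-hard for $k\ge3$. This does not address what happens after a good solution has been found. Similar alternating algorithms are used in federated learning, notably by Mansour et al. [10] and Ghosh et al. [7]. Convergence proofs from a good start, as in [7] and, for EM, in Balakrishnan et al. [1], use curvature and separation assumptions, and often use sample splitting to simplify the analysis. Our results concern the distribution-free setting of [4].

Known negative results have other causes. Vattani [13] showed that $k$-means can descend for exponentially many steps, and Sinha and Chatterjee [12] studied the collapse of clusters from an unfavorable initialization. Closest in spirit is the comparison of assignment rules by Kearns, Mansour and Ng [8], who noted that a randomized rule need not give a descent method. We know of no earlier lower bound in which the loss from splitting grows with the number of iterations.

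Two ideas come from elsewhere. Our upper bound is the step-by-step accounting used for near-potential games by Candogan et al. [3]. Our examples vary the amount of assignment noise with the current pool, because soft assignment at a fixed temperature still descends a free energy, as in Neal and Hinton [11]. That state-dependent noise can create directed motion is known in physics from Büttiker [2] and Landauer [9].

## 2 Model

Task $t\in\{1,\dots,T\}$ is a distribution over examples with labels $\pm1$, and $e_t(h)$ is the error of $h$ on it. A *pool* $P$ places one hypothesis from a class $\mathcal H$ in each of $k$ *slots*, where $2\le k\le T$. An *assignment* $g$ maps tasks to slots. Define
$$e(P,g)=\frac1T\sum_t e_t(P_{g(t)}),\qquad e(P)=\min_g e(P,g),\qquad e(g)=\inf_P e(P,g),$$
and let $e^*=\inf_P e(P)$. An assignment is *optimal* if $e(g)=e^*$. *Excess error* is error minus $e^*$.

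Each task supplies $N$ independent examples, divided into a fitting sample of size $N_1\ge1$ and an assignment sample of size $N_2=N-N_1\ge 1$. Starting from an assignment $g^{(0)}$, SHAMO repeats two steps $I$ times.

1. **Fit.** In each slot, place a hypothesis with the fewest mistakes on the fitting samples of the tasks in that slot.
2. **Assign.** Send each task to the slot whose hypothesis makes the fewest mistakes on its assignment sample.

It then fits once more, using all $N$ examples, and outputs this pool with the last assignment. The *unsplit algorithm* uses all $N$ examples in every step.

In [4] the assignment $g^{(0)}$ is uniformly random, and we call this the *random start*. In step 2, each task breaks ties by an arbitrary order on the slots, fixed in advance. We write $c$ and $C$ for small and large positive constants, and make the usual measurability assumptions.

## 3 Repeated Splitting: An Upper Bound

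**Theorem 1.** *Let $\mathcal H$ have VC dimension at most $d$, and fix $g^{(0)}$. The expected error of the unsplit algorithm is at most $e(g^{(0)})+C\varepsilon$. The expected error of SHAMO is at most*
$$e(g^{(0)})+C\,I\sqrt{\frac{T\ln k+kd}{T\min\{N_1,N_2\}}}.$$

**Proof:** The classifiers $(P,g)$ form a class of VC dimension $V=O(kd+T\ln k)$ [5]. For such a class and $M$ independent examples, the expected supremum of the difference between true and empirical error is $O(\sqrt{V/M})$ [6]. The proof, by symmetrization and chaining, does not require identical distributions. Let $U_1$, $U_2$ and $U$ be these suprema for the fitting, assignment and full samples.

The unsplit algorithm never increases its empirical error, so its output has error at most $e(g^{(0)})+2U$. In SHAMO, a fit comes within $2U_1$ of the best pool for the current assignment. An assignment comes within $2U_2$ of the best assignment for the current pool. Its output therefore has error at most $e(g^{(0)})+2I(U_1+U_2)+2U$. ∎

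The rest of the paper shows that the factor $I$ is necessary.

## 4 A Path of Increasingly Bad Pools

Let $K=k-1$, and number the slots $0,\dots,K$. Given an integer $u\ge1$, put
$$n=\Big\lfloor\frac{T}{4k}\Big\rfloor,\qquad m=\Big\lfloor\frac{n}{10^5}\Big\rfloor,\qquad L=\Big\lfloor\frac{n}{100u}\Big\rfloor,\qquad \Delta=\frac{u}{100}.$$
We always take $u\le n/300$, so that $L\ge3$.

**Hypotheses.** For $x,\theta\ge0$, the threshold $\theta$ predicts $+1$ exactly when $x>\theta$. We use the thresholds $1,2,\dots,K(L+1)+1$, and rename them $o$ and $(j,s)$, for $1\le j\le K$ and $0\le s\le L$. We call $j$ the *family*, $s$ the *stage*, and $s\bmod3$ the *phase*.

The thresholds of family $j$ and phase $\phi$ form a consecutive *block* $Z_{j,\phi}$, sorted by stage. From left to right the order begins
$$Z_{1,0},\quad o,\quad Z_{1,2},\quad Z_{1,1},$$
and the remaining blocks follow in any order.

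A *profile* is a function $\ell$ on these thresholds with $\ell(o)=0$ and total variation at most $1$. It defines a task as follows. Put mass $|\ell(a+1)-\ell(a)|$ on the point $a+\frac12$, labeled with the sign of this difference. Put the remaining mass on the point $0$, labeled $-1$. Then
$$e_t(h)-e_t(o)=\ell(h).$$
Every real threshold agrees on all these points with one of ours, and we identify the two.

**Tasks.** Family $j$ has the following tasks. On the thresholds of other families they all have $100\ell=1$.

| Kind | Number | Value of $100\,\ell(j,s)$ |
|---|---|---|
| anchor | $n$ | $-1$ |
| load $r$, for $0\le r\le L$ | $u$ for each $r$ | $-7$ if $s<r$; $\ -1$ if $s=r$; $\ +1$ if $s>r$ |
| latch $r$, for $1\le r\le L$ | $u$ for each $r$ | $-1$ if $s<r$; $\ -6$ if $s\ge r$ |

There are also $n_0\in[Kn/2,2Kn]$ anchors for $o$, with $100\ell=1$ everywhere except at $o$. We call all of these *path tasks*. Each function $100\ell$ takes values in $[-7,1]$, is monotone on each block, and equals $1$ outside $o$ and at most three blocks. Its variation is therefore below $100$.

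Section 5 adds $3Km$ *pump tasks*, which obey two rules.

- No hypothesis has a smaller true error than $o$ on a pump task.
- The predictions of $(j,s)$ on pump examples depend only on its block, and possibly on an extra parameter $\beta$ that has no effect on other tasks.

This makes at most $4Kn\le T$ tasks. The remaining tasks have profile zero and affect no comparison.

A pool is at *level $i$* if it has $o$ in slot $0$ and $(j,i)$ in slot $j$ for every $j\geq 1$. In such a pool, each path task has a unique best hypothesis, by a margin of at least $1/100$. The resulting *ideal assignment* $g_i$ sends to slot $j$ the anchors, the latches and the loads $r\ge i$ of family $j$. It sends all other tasks to slot $0$.

**Lemma 2.** *A pool at level $i$ has $e(P)=e^*+2iK\Delta/T$. In particular, $g_0$ is optimal.*

**Proof:** At level $i$, the values of $100\ell$ over the tasks of one family sum to
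$$-n-u\big(7(L-i)+1\big)-u(L+5i)=v+2ui,\qquad\text{where } v=-n-u(8L+1).$$
It remains to show that level $0$ is optimal. In an arbitrary pool this sum is at least $0$ if the family is absent, at least $v$ if it has one member, and at least $v-5uL$ if it has several. Each family with several members forces the absence of another family or of $o$. Each absence costs at least $n/2>5uL$. Finally, the pump tasks already have their least possible error under $o$. ∎

Consider an assignment step from a pool at level $i$. For $j\ge1$ and a phase $\psi$, let $\pi_j(\psi)$ be the sum of the fitting-sample error rates of a hypothesis in $Z_{j,\psi}$ over the pump tasks sent to slot $j$. If there is a parameter $\beta$, we minimize over it. Write $i^+=i+1$ for $i<L$, and $L^+=L-2$. In both cases $i^+\equiv i+1\pmod 3$.

**Lemma 3.** *Fix $a>0$, and let $C$ be large in terms of $a$. Suppose that $u\ge an/\sqrt{N_2}$, $N_2\ge C\ln k$ and $T\ge CkN\ln(kN)$. For either algorithm, the following holds with probability at least $0.99$.*

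*Fitting $g_0$ gives a pool at level $0$. For every $i$, the assignment $g$ made from any pool at level $i$ satisfies*
$$e(g)\ge e^*+(2i-1.01)K\Delta/T.\tag{1}$$
*If $g$ sends at most $n/1000$ pump tasks to each slot $j\ge1$, then also:*

*(a) If $\pi_j(i+1)\le\pi_j(\psi)-6\Delta$ for all $j$ and both phases $\psi\not\equiv i+1$, the next pool is at level $i^+$.*

*(b) If for every $j$ the three values of $\pi_j$ are within $\Delta/2$ of each other, the next pool is at level $\max\{i-1,0\}$.*

**Proof:** Call a path task a *stray* if, on its assignment sample, the error rate of some threshold differs from its true error by at least $1/200$. Every other path task is assigned ideally at every level. The expected number of strays is at most $2Tk(L+1)e^{-cN_2}$. Since $L=O(\sqrt{N_2})$ and $T/\Delta=O(k\sqrt{N_2})$, Markov's inequality gives at most $\Delta/100$ strays with probability $0.995$.

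Next fix a threshold, and sum its fitting-sample error rates over the path tasks that $g_i$ sends to one slot. For $j\ge1$ there are at most $2n$ such tasks. By Hoeffding's inequality, the sum is within $\Delta/100$ of its mean except with probability $2e^{-c\Delta^2/n}\le 2e^{-c'n/N_2}$. For slot $0$, it is within $Kn/10^4$ of its mean except with probability $2e^{-cT}$. By the assumption on $T$, these bounds hold for all levels, slots and thresholds with probability $0.995$. Assume both events.

*The family in each slot.* On the path tasks ideally assigned to slot $j\ge1$, the hypothesis $(j,i)$ beats every hypothesis outside family $j$ by at least $n/100$ in total true error. In slot $0$, the hypothesis $o$ beats every other one by at least
$$\frac{n_0-7u(L+1)}{100}\ge\frac{3Kn}{1000}.$$
These margins exceed the combined effect of pump tasks, strays and sampling error. So the fit keeps $o$ in slot $0$ and family $j$ in slot $j$.

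*The stage in each slot.* Let $\Delta\tau_i(s)$ be the total true error of $(j,s)$ on the path tasks that $g_i$ sends to slot $j$. The table gives
$$\tau_i(s)-\tau_i(s-1)=6\cdot\mathbf 1[s\ge i]+2\cdot\mathbf 1[s>i]-5=\begin{cases}-5,&s<i,\\ +1,&s=i,\\ +3,&s>i.\end{cases}\tag{2}$$
The fit minimizes $\Delta\tau_i(s)+\pi_j(s)$, up to an error of at most $\Delta/50$ for each $s$.

By (2), $\tau_i$ is minimized at $\max\{i-1,0\}$, with margin at least $1$. This proves (b) and the claim about $g_0$. For $i\ge1$, the stages $i+1$ and $i-2$, when they exist, exceed this minimum by $4$ and $5$ respectively. For $i=0$, stage $1$ exceeds it by $3$. Hence $i^+$ is the best stage of its phase, with margin at least $1$, and it exceeds the overall minimum by at most $5$. This proves (a).

For (1), keep the ideal assignment of the path tasks. Changing the pool saves nothing in slot $0$, and by (2) it saves at most $\Delta$ in each other slot. Pump tasks cannot improve on $o$, and strays account for at most $\Delta/100$. Now apply Lemma 2. ∎

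Suppose the first pool is at level $0$ and (a) applies in every iteration. After $I\ge2$ iterations the level is at least $\min\{I-1,L-2\}$. By (1), whatever the final fit does, the output has excess error at least
$$c\,\min\{1,\ Iu/n\}.\tag{3}$$

## 5 Repeated Splitting: Lower Bounds

We begin with the example on the line.

**Theorem 4.** *Fix $\eta\in(0,1)$, and let $c,C$ depend only on $\eta$. Let $k=2$, $N_1=\lfloor\eta N\rfloor$, $N\ge C$ and $T\ge CN\ln N$, and let $\mathcal H$ be the class of thresholds. There are $T$ tasks and pools $P_0,\dots,P_L$, with $L\le C\sqrt N$ and $e(P_i)=e^*+\kappa i/L$ for some $\kappa\ge c$, such that with probability at least $0.9$ all of the following hold, up to the order of the slots.*

1. *From the random start, the first pool of each algorithm is $P_0$.*
2. *For every $i$, the unsplit algorithm moves from $P_i$ to $P_{\max\{i-1,0\}}$.*
3. *For every $i<L$, SHAMO moves from $P_i$ to $P_{i+1}$. It moves from $P_L$ to $P_{L-2}$.*
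4. *For every $I\ge2$, the output of SHAMO from the random start has excess error at least $c\min\{1,I/\sqrt N\}$.*

**Proof:** There is only one family, so we drop its index. Let $\Psi$ be the upper tail of the standard normal distribution. Let $z\ge1$ be large in terms of $\eta$, and put $\epsilon=z/\sqrt{8N_2}$. Limits below are taken as $N\to\infty$.

For each phase $\phi$, the group $A_\phi$ consists of $m$ pump tasks with profile
$$\ell=2\epsilon\ \text{ on }Z_\phi,\qquad \ell=\epsilon\ \text{ on }Z_{\phi+1},\qquad \ell=4\epsilon\ \text{ on }Z_{\phi+2}.$$
In each of these tasks we move mass $1/2$ from the point $0$ to a *noise point* with a uniformly random label. The noise point lies at the boundary of $Z_\phi$ that faces $o$. This leaves the profile unchanged. By the order of the blocks, the noise point separates $o$ from $Z_\phi$, but not from $Z_{\phi+1}$.

Take a task in $A_\phi$ and a threshold $h\ne o$. The difference between the losses of $h$ and $o$ on one example has mean $\ell(h)$. Its variance is $1/2+O(\epsilon)$ if the noise point separates them, and $O(\epsilon)$ otherwise. Apply the central limit theorem in the first case and Chebyshev's inequality in the second. In SHAMO, the task enters slot $1$ with probability $\Psi(z)+o(1)$ when the current phase is $\phi$, and with probability at most $\Psi(2z)+o(1)$ in the other phases.

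*The split algorithm.* Let the current phase be $\phi$. The fitting samples are independent of the assignment made from a fixed pool. So for $\psi\ne\phi+1$,
$$\mathbb E[\pi(\psi)-\pi(\phi+1)]\ge m\epsilon\big(\Psi(z)-6\Psi(2z)-o(1)\big)\ge G,\qquad\text{where } G=\tfrac12m\epsilon\Psi(z).$$
Choose $u=\lfloor100G/8\rfloor$. Then $G/9\le\Delta\le G/8$ and $u=\Theta(n/\sqrt N)$. Each difference of values of $\pi$ is a sum of $3m$ independent terms in $[-1,1]$. By Hoeffding's inequality it is within $\Delta/4$ of its mean with probability $1-o(1)$. There are only three phases, so condition (a) holds at all levels together.

*The unsplit algorithm.* Now all $N$ examples decide the assignment, so a pump task enters slot $1$ with probability at most
$$q=\Psi\big(z/\sqrt{1-\eta}\big)+o(1).$$
The difference between the error rates of two blocks on this task has $L_{2/\eta}$ norm at most $3\epsilon+O_\eta(N^{-1/2})$. This is at most $C_\eta\epsilon$, with $C_\eta$ independent of $z$. Hölder's inequality gives
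$$\big|\mathbb E[\pi(\psi)-\pi(\psi')]\big|\le3m\,q^{1-\eta/2}\,C_\eta\,\epsilon.$$
Since $1-\eta/2>1-\eta$, the ratio $\Psi(z/\sqrt{1-\eta})^{1-\eta/2}/\Psi(z)$ tends to $0$ as $z\to\infty$. For large $z$ and $N$ the right side is therefore at most $\Delta/4$. The same concentration bound now gives condition (b) at all levels.

*The random start.* Let $h$ be the threshold of stage $0$. We have
$$\sum_t\big(e_t(h)-e_t(o)\big)=\frac{n_0-n-u(8L+1)}{100}+7\epsilon m.$$
Choose $n_0\in[n/2,2n]$ so that this is at most $1$ in absolute value.

In each slot, the expected fitting objective is half the total true error over all tasks. The pump tasks contribute equally to all phases. Hence, by (2) with $i=0$, the threshold $h$ beats every other stage by at least $3\Delta/2$ in expectation. By Hoeffding's inequality, with probability $1-o(1)$ each slot chooses either $h$ or $o$.

Let $d_t$ be the fitting-sample error rate of $h$ minus that of $o$ on task $t$. Let $\xi_t=\pm1$ indicate the initial slot of the task, and put $X=\sum_td_t$ and $Y=\sum_t\xi_td_t$. The slots make different choices if $|Y|>|X|$. We have $\mathbb EX^2\le1+T/N_1$. Because of the anchors, $\sum_td_t^2\ge cT$ with probability $1-o(1)$. Given such samples, the Berry–Esseen theorem yields $\Pr[|Y|\le|X|]=O((|X|+1)/\sqrt T)$, whose expectation is $o(1)$. This proves item 1 for both algorithms.

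The remaining claims follow from Lemma 2, inequality (3), and Lemma 3 applied to both algorithms and both orders of the slots. ∎

Returning the best iterate does not remove the difference between the two algorithms. From $P_{\lfloor L/2\rfloor}$ the unsplit algorithm reaches the optimum, while every pool that SHAMO visits has constant excess error.

We now obtain the full dependence on $k$, $d$ and $T$.

**Theorem 5.** *There are absolute constants $c,C$ with the following property. Suppose that $d\ge C\ln k$, $N_2\ge C\ln k$ and $T\ge CkN\ln(kN)$. Then there are a class of VC dimension at most $d$, an empirical risk minimizer for it, $T$ tasks and an optimal starting assignment such that, with probability at least $0.9$, for every $I\ge2$ the output of SHAMO has excess error at least*
$$c\,\min\left\{1,\ I\left(\sqrt{\frac{kd}{TN_1}}+\sqrt{\frac{\ln k}{N_2}}\right)\right\}.$$

**Proof:** Put $\epsilon_1=\min\{1,\sqrt{kd/(TN_1)}\}$ and $\epsilon_2=\sqrt{\ln k/N_2}$. We take $n_0=Kn$, start from $g_0$, and build one pump for each term. Their examples lie on new points, outside the line. The first pump gives condition (a) with $u=\Omega(\epsilon_2n)$. The second gives it with $u=\Omega(\epsilon_1n)$ whenever $\epsilon_1\ge C_1\epsilon_2$, for a large constant $C_1$. By (3), using the appropriate pump proves the theorem.

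*First pump: noise in the assignment step.* Let $\epsilon=\epsilon_2/8$. For each phase $\phi$, the group $A_\phi$ has $Km$ tasks. An example has label $+1$, and its point records which hypotheses err on it. To draw one, take $U$ uniform in $[0,1]$.

- The hypothesis $o$ errs if $U\le\frac12$.
- Hypotheses of phase $\phi+1$ err if $U\le\frac12+\epsilon$.
- Hypotheses of phase $\phi+2$ err if $U\le\frac12+2\epsilon$.
- Each block $Z_{j,\phi}$ errs with probability $p=\frac12+2\epsilon$, independently of $U$ and of the other blocks.

The class has at most $3k$ behaviors on these points and shatters at most one point on the line. Its VC dimension is at most $1+\log_2(3k)\le d$.

Let the current phase be $\phi$. We claim that a task of $A_\phi$ enters each slot $j\ge1$ with probability between $1/(100K)$ and $13/K$.

The mistake counts are independent, with $X_0\sim\mathrm{Bin}(N_2,\frac12)$ and $X_j\sim\mathrm{Bin}(N_2,p)$. If $X_0$ also had parameter $p$, it would be the unique minimum with probability at most $1/k$. The likelihood ratio of the true law to this one has second moment
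$$(1-16\epsilon^2)^{-N_2}\le e^{32\epsilon^2N_2}=\sqrt k.$$
By Cauchy–Schwarz, $X_0$ is the unique minimum with probability at most $k^{-1/4}<0.85$.

Let $w$ be the probability that $X_j$ is a minimum, and $w'$ the probability that it is the unique minimum. By symmetry, $w\ge0.15/K$ and $w'\le1/K$. Decreasing a minimal $X_j\ge N_2/4$ by one makes it the unique minimum. This map on outcomes is injective, and it multiplies their probability by
$$\frac{X_j}{N_2-X_j+1}\cdot\frac{1-p}{p}\ge\frac1{12}.$$
Thus $w'\ge(w-e^{-N_2/8})/12$. Both bounds in the claim follow, since the probability of entering slot $j$ lies between $w'$ and $w$.

Each entering task favors phase $\phi+1$ over the other two phases by $\epsilon$ in expectation. The contribution of $A_\phi$ to $\pi_j(\psi)-\pi_j(\phi+1)$ therefore has mean at least $\epsilon m/100$ and variance at most $13m$. By Bernstein's inequality it is at least $G=\epsilon m/200$, and at most $26m$ tasks enter, except with probability $2e^{-c\epsilon^2m}$. The assumption on $T$ allows a union bound over all slots and phases. Take $u=\lfloor100G/8\rfloor$.

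A task from another group goes to slot $0$ as soon as one of its assignment examples has $U\in(\frac12,\frac12+\epsilon]$. The expected number of pump tasks with no such example is at most
$$3Km\,e^{-\sqrt{N_2\ln k}/8}\le\Delta/100.\tag{4}$$
Here we used $N_2\ge C\ln k$ and $m/\Delta=O(\sqrt{N_2})$. With probability $0.99$ there are at most $\Delta$ such tasks. Since $G-\Delta\ge6\Delta$ and $26m+\Delta\le n/1000$, part (a) of Lemma 3 applies at every level.

*Second pump: noise in the fitting step.* Put
$$D=\min\{\lfloor d/2\rfloor,\ mN_1\},\qquad \gamma=\sqrt{\frac{D}{mN_1}},\qquad \rho=\frac{\gamma}{100}.$$
Then $\epsilon_1/2\le\gamma\le1$, and $D$ is at least a large multiple of $\ln k$.

For each $j$ and $\phi$, the group $A_{j,\phi}$ has $m$ tasks. The group has its own $D$ noise points and its own *marker point*. An example is the marker, labeled $+1$, with probability $\rho$. Otherwise it is a uniform noise point with a uniform label. Each hypothesis $(j,s)$ gets a free parameter $\beta\in\{\pm1\}^D$. The predictions on the points of $A_{j,\phi}$ are as follows.

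| Hypothesis | On noise point $x$ | On the marker |
|---|---|---|
| $o$ | $+1$ | correct |
| in $Z_{j,\phi}$ | $-1$ | correct |
| in $Z_{j,\phi+1}$ | $\beta_x$ | wrong |
| any other | $+1$ | wrong |

The VC dimension is at most $1+\log_2(3k)+D\le d$. The minimizer sets $\beta_x=+1$ whenever both values are equally good.

Take $G=\gamma m/100$ and $u=\lfloor100G/8\rfloor$. Since $\rho\ge\epsilon_2$, the calculation in (4) shows that, with probability $0.99$, at most $\Delta$ pump tasks have no marker in their assignment sample. Apart from these, in phase $\phi$ slot $j$ receives pump tasks only from $A_{j,\phi}$ and $A_{j,\phi-1}$. We bound the two contributions in turn.

Let $B_{j,\phi}$ be the set of tasks of $A_{j,\phi}$ sent to slot $j$ in phase $\phi$. Membership depends only on the task's own assignment sample, and by the symmetry of the labels it has probability in $[\frac14,\frac34]$. So $|B_{j,\phi}|\ge m/5$ except with probability $e^{-cm}$. Condition on such a set, and let $Y_x$ be the sum of its fitting labels at noise point $x$. Then
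$$\lambda:=\mathbb EY_x^2\ge\frac{mN_1}{10D}\ge\frac1{10},\qquad \mathbb EY_x^4\le\lambda+3\lambda^2\le13\lambda^2.$$
Hölder's inequality gives $\mathbb E|Y_x|\ge\sqrt{\lambda/13}$, and so $\mathbb E\sum_x|Y_x|\ge\gamma mN_1/12$.

Let $W$ be the number of markers in these fitting samples, so that $\mathbb EW\le\gamma mN_1/100$. On $B_{j,\phi}$, phase $\phi+1$ with its best $\beta$ beats each other phase by at least
$$\frac{\sum_x|Y_x|-\big|\sum_xY_x\big|}{2N_1}-\frac{W}{N_1}.$$
Changing one example changes each of $\sum_x|Y_x|$, $\sum_xY_x$ and $W$ by at most $2$. Since $\gamma mN_1=\sqrt{DmN_1}$, McDiarmid's inequality shows that the displayed advantage is at least $\gamma m/50$, except with probability $O(e^{-cD})$.

Next let $R(\beta)$ be the set of tasks of $A_{j,\phi-1}$ sent to slot $j$ in phase $\phi$ when the hypothesis there has parameter $\beta$. For a fixed $\beta$, a task belongs to $R(\beta)$ with probability at most $e^{-\rho^2N_2/2}$.

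As long as the run follows the path, only two values of $\beta$ can occur in this slot and phase. One is the initial all-ones vector. The other is the vector of majority labels in the fitting samples of $B_{j,\phi-1}$. Condition on $B_{j,\phi-1}$ and on all fitting samples, which fixes both values. The assignment samples remain independent across tasks, and each has been conditioned on an event of probability at least $1/4$. The membership probability is therefore at most $4e^{-\rho^2N_2/2}$. For large $C_1$ this is at most $\alpha/2$, where $\alpha=10^{-6}$. Thus $|R(\beta)|\le\alpha m$ for both values, except with probability $2e^{-cm}$.

Now condition instead on the assignment samples, which fixes all the sets $R(\beta)$. Apply Hoeffding's inequality to those of size at most $\alpha m$. There are at most $2^D$ such sets, and the class has at most $2^D+2$ behaviors on this group. Except with probability $e^{-D}$, every sum of fitting-sample error rates over such a set is within $\sqrt{2\alpha}\,\gamma m$ of its mean. The means for different hypotheses differ by at most $\alpha\rho m$. So $R(\beta)$ changes any comparison by less than $\gamma m/100$.

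Take a union bound over $j$ and $\phi$. The next phase then wins in every slot by at least
$$\frac{\gamma m}{50}-\frac{\gamma m}{100}-\Delta\ge6\Delta,$$
and each slot $j\ge1$ holds at most $2m+\Delta\le n/1000$ pump tasks. By induction, (a) applies in every iteration. ∎

**Corollary 6.** *Under the conditions of Theorem 5, the worst-case expected excess error of SHAMO, with an even split, an optimal start and $I\ge2$ iterations, is*
$$\Theta\left(\min\left\{1,\ I\sqrt{\frac{\ln k}{N}+\frac{kd}{TN}}\right\}\right).$$
*No split with $N_2\ge C\ln k$ improves on this by more than a constant factor.*

This follows by combining Theorems 1 and 5. The excess error at the end of the path above is a small constant. A different path makes it nearly $1/2$.

**Theorem 7.** *Fix $\eta\in(0,1)$ and $\delta\in(0,1/10]$, and let $k=2$ and $N_1=\lfloor\eta N\rfloor$. For every sufficiently large $N$, and every $T$ sufficiently large in terms of $N$, there are a class of VC dimension $O(\log(1/\delta))$ and $T$ tasks with $e^*\le\delta$ such that the following holds. With probability at least $0.9$, SHAMO started from an optimal assignment has output error at least $1/2-\delta$ for all $I\ge C_\delta\sqrt N$.*

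**Proof:** By decreasing $\delta$, assume that $1/\delta$ is an integer. Put
$$p=\frac2\delta+1,\qquad \epsilon=\frac18\sqrt{\frac{\ln2}{N_2}},\qquad L=\Big\lceil\frac{2000p}{\epsilon\delta}\Big\rceil.$$
The hypotheses are $h_{\sigma,s}$, for $\sigma=\pm1$ and $0\le s\le L$. The phase is now $s\bmod p$. We name the slots $\pm1$, and level $i$ means that slot $\sigma$ holds $h_{\sigma,i}$.

A fraction $w=1-\delta/10$ of the tasks are loads, divided equally among the types $(r,a,b)\in\{1,\dots,L\}\times\{\pm1\}^2$. Rounding is negligible for large $T$. An example is a point $(r,a,b')$ with label $+1$, where $b'$ is a random sign with mean $\delta b$. On this point $h_{\sigma,s}$ predicts $\sigma a$ if $s<r$, and $\sigma b'$ otherwise.

The remaining tasks are pumps, divided equally among the types $(\phi,a)\in\mathbb Z_p\times\{\pm1\}$. They follow the first pump of Theorem 5. Every $h_{a,s}$ errs if $U\le\frac12$. The hypotheses $h_{-a,s}$ of phase $\phi$ err together on an independent event of probability $\frac12+2\epsilon$. Those of phase $\phi+1$ err if $U\le\frac12+\epsilon$, and the rest err if $U\le\frac12+2\epsilon$.

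On any $v$ points the class has at most $2p(v+1)$ behaviors, so its VC dimension is $O(\log p)$. Sending every task to slot $a$ is optimal, with $e^*=\delta/20$ attained at level $0$.

Divide all fitting objectives by $T$. There are finitely many levels and hypotheses, so the objectives converge uniformly, in probability, to their expectations as $T\to\infty$. It suffices to compare these expectations.

At level $i$, a load goes to slot $a$ if $r>i$. If $r\le i$, it goes to slot $b$, except with probability $e^{-\delta^2N_2/2}=o(1/L)$. The loads therefore contribute
$$\frac w4-\frac{w\sigma\sigma'}{4L}\Big(L-\max\{i,s\}+\delta\min\{i,s\}\Big)+o(1/L)\tag{5}$$
to the objective of $h_{\sigma',s}$ in slot $\sigma$. The sign $\sigma'=-\sigma$ loses at least $w\delta/4-o(1/L)$ against $h_{\sigma,i}$. This exceeds the total weight of the pumps, so slot $\sigma$ keeps its sign.

Write $\Delta=w/(4L)$. Relative to $s=i$, each stage forward costs $\Delta$ in (5), and each stage backward costs $\delta\Delta$. Pumps with $a=\sigma$ are indifferent to $s$. By the claim in Theorem 5, pumps of type $(i\bmod p,-\sigma)$ enter the slot with probability at least $1/100$. They favor the next phase by at least
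$$\frac{\delta}{20p}\cdot\frac{\epsilon}{100}\ge4\Delta.$$
The other pumps with $a=-\sigma$ enter with probability at most $e^{-\epsilon N_2}=o(1/L)$.

Within the next phase, stage $i+1$ costs $\Delta$, stage $i+1-p$ costs $2\Delta$, and all other stages cost more. So level $i<L$ leads to level $i+1$, and level $L$ leads to level $L+1-p$. The first fit gives level $0$, because initially every pump is in its slot $a$.

For $I\ge L$ the level thus exceeds $L-p$, and the bracket in (5) is at most $p+\delta L$ for every $s$. Whatever the final fit returns, its error is at least
$$\frac w2\Big(1-\delta-\frac pL\Big)-o(1)\ge\frac12-\delta.\qquad∎$$

**Summary**

The generalization bound for shared hypotheses limits the loss of SHAMO in each iteration, and in the worst case these losses add up. Under the conditions of Theorem 5, $I$ iterations with a split have the guarantee that the unsplit algorithm has with about $N/I^2$ examples per task.

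These are worst-case results with unoptimized constants. They do not contradict the experiments of [4], which used ten iterations and found the split helpful. All our examples have $e^*>0$. It remains open to find the corresponding rate when $e^*=0$, and to find natural conditions under which splitting provably helps.
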